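# The Cost of Steering Diffusion Models with Optimal Transport Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion model can be pulled towards a reference dataset by penalising a distance between the generated and reference distributions. Mean-field steering samples the resulting tilt in the limit of infinitely many particles, and it treats the usual distances alike. We ask how the choice of distance affects the cost, measured in calls to the model's posterior sampler. For the entropic transport cost with regularisation $\varepsilon$, strength $\lambda$ and $n$ reference points, we prove that the optimal worst-case number of calls per generated sample is of order $n^{\kappa(\lambda\varepsilon)}$. Here $\kappa(\gamma)=1-\gamma$ for $\gamma\le1$ and $\kappa(\gamma)=\{\gamma\}(1-\{\gamma\})$ for $\gamma\ge1$, where $\{\gamma\}$ is the fractional part. Thus Wasserstein steering costs $n$ calls per sample, and the cost is bounded in $n$ exactly when $\lambda\varepsilon$ is a positive integer. Our sampler needs no resampling. It uses a one-off calibration that is polynomial in $n$ for fixed $\lambda\varepsilon$, and its bounds depend on neither the dimension nor the base model. In contrast, the Sinkhorn divergence and the maximum mean discrepancy can require exponentially many calls in the dimension, even with one reference point.

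## 1 Introduction

**Diffusion Models and Steering.** A diffusion or flow model samples a law $p$ on $\mathbb R^d$ by gradually removing Gaussian noise. Inference-time steering reuses the model to sample a tilt proportional to $pe^{r}$. For pointwise rewards $r$, the cost of doing so is partly understood. Linear and low-rank convex rewards are tractable, while a rank-one concave quadratic is already NP-hard (Moitra et al., 2026a,b).

**Distributional Rewards.** Howard and Nüsken (2026) study rewards that depend on the whole generated law. A leading use is to move the model towards a reference measure $\nu$, by sampling

$$\mu^*=\operatorname*{arg\,min}_\mu\big\{\mathrm{KL}(\mu\|p)+\lambda\,\mathsf D(\mu,\nu)\big\}.\tag{1}$$

They show that $\mu^*$ is a tilt whose potential depends on $\mu^*$ itself, and they derive a weighted particle system that converges to it. The distance $\mathsf D$ enters only through its first variation. Their examples include the maximum mean discrepancy (MMD), the Wasserstein and entropic transport costs, and the Sinkhorn divergence.

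**Choosing the Distance.** Their convergence theorem does not say how many particles are needed, and so gives no reason to prefer one distance to another. We ask: *for each of these distances, how many runs of the base model does a sample from $\mu^*$ require?* MMD and the Sinkhorn divergence are often chosen as convenient substitutes for the Wasserstein distance. In the worst case, they turn out to be much harder to steer with.

**Contributions.** Let $\nu$ be uniform on $n$ points, and set

$$\kappa(\gamma)=\begin{cases}1-\gamma,&0\le\gamma\le1,\\ \{\gamma\}(1-\{\gamma\}),&\gamma\ge1.\end{cases}$$

- For the transport cost with regularisation $\varepsilon\ge0$, we give a sampler that uses at most $n^{\kappa(\lambda\varepsilon)}$ calls per output on average, after calibration (Theorem 3.3). The bound holds however far $\mu^*$ is from $p$.
- We prove that this exponent is optimal for every $\lambda\varepsilon$, among all adaptive algorithms and with any amount of calibration. For $\lambda\varepsilon\le1$ the constant is optimal too. For large $\lambda\varepsilon$, the first sample costs $n^{\Theta(\lambda\varepsilon)}$ calls (Theorem 4.1).
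- We show that the Sinkhorn divergence needs $e^{\Omega(d)}$ calls for every $\lambda,\varepsilon>0$, even when $n=1$. The same holds for MMD at strength proportional to $d$ (Theorem 4.3).

## 2 Background: Distances and Access to the Model

Throughout, $p$ is a compactly supported probability measure and $\nu=\frac1n\sum_j\delta_{y_j}$ has distinct atoms. No bound depends on the size of the support. We write $\mu(f)=\int f\,\mathrm d\mu$.

**Distances.** For $\varepsilon\ge0$, let

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\int\tfrac12|x-y|^2\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)\Big\},$$

so that $\mathrm{OT}_0=\frac12W_2^2$. The Sinkhorn divergence is

$$\mathrm{SD}_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$

For MMD we use the Gaussian kernel $\mathsf k(x,x')=e^{-|x-x'|^2/2h^2}$.

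**Posterior Calls.** A *call* with input $(y,\beta)\in\mathbb R^d\times[0,\infty)$ returns an independent draw from the law proportional to $e^{-\beta|x-y|^2/2}p(\mathrm dx)$. For the interpolant $X_t=tX_1+(1-t)X_0$, this is the law of $X_1$ given $X_t=ty$, with $\beta=t^2/(1-t)^2$.

For an exact model, a call is one run of the unsteered dynamics from time $t$ under the memoryless noise schedule. It is also the operation that stochastic flow maps are trained to perform (Potaptchik et al., 2026; Holderrieth et al., 2026).

**Samplers.** An *$(m,\delta)$-sampler* is a randomised algorithm that knows $\nu$, $\mathsf D$ and $\lambda$, and accesses $p$ only through calls, which it may choose adaptively. For every $p$, its outputs $X^1,\dots,X^m$ must admit a coupling with independent draws $X^1_*,\dots,X^m_*$ from $\mu^*$ such that

$$\mathbb P(X^i\ne X^i_*)\le\delta\quad\text{for each }i.$$

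Its *cost* is the supremum over $p$ of the expected number of calls. The definition allows interacting batches, and outputs that no call has returned.

## 3 Steering with Transport Rewards

In this section $\mathsf D=\mathrm{OT}_\varepsilon$. We write $\gamma=\lambda\varepsilon$, $\Gamma=\max(1,\gamma)$ and $\kappa=\kappa(\gamma)$. For $z\in\mathbb R^d$, put

$$g_z(x)=e^{-\lambda|x-z|^2/2},\qquad Z_z=p(g_z),\qquad q_z=g_z\,p/Z_z.$$

A draw from $q_z$ costs one call.

### 3.1 The Transport Tilt

For $v\in(0,\infty)^n$, define $P_t(v)=(\sum_jv_j^{1/t})^t$ for $t>0$, and $P_0(v)=\max_jv_j$. The Gibbs variational formula gives

$$\log P_t(v)=\max_r\Big\{\sum_jr_j\log v_j+tH(r)\Big\},\tag{2}$$

where $r$ ranges over probability vectors and $H$ is the entropy. For $a\in(0,\infty)^n$, set

$$F_a(x)=P_\gamma\big(a_1g_{y_1}(x),\dots,a_ng_{y_n}(x)\big),\qquad G(a)=p(F_a)-\frac1n\sum_j\log a_j.$$

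**Proposition 3.1 (Form of the Target).** *The function $G$ is convex in $\log a$ and attains its minimum. For any minimiser $a^*$:*

1. *the unique solution of (1) is $\mu^*=F_{a^*}p$;*
2. *$G(a)-G(a^*)\ge\int(\sqrt{F_a}-\sqrt{F_{a^*}})^2\,\mathrm dp$ for every $a$;*
3. *$n^{-\Gamma}\le a_j^*Z_{y_j}\le1$ for every $j$.*

The self-consistency condition of Howard and Nüsken therefore reduces to finding $n$ numbers. For $\varepsilon>0$, this duality is the one-marginal case of Chizat (2023), and item 2 is a version of Lemma 1 of Chizat and Vaškevičius (2023). Appendix B.1 gives a short proof that includes $\varepsilon=0$.

### 3.2 An Envelope Made of Posteriors

Write $v_j=a_jg_{y_j}(x)$. For an integer $k\ge1$, expanding the power and completing the square gives

$$P_k(v)=\sum_{j_1,\dots,j_k}\Big(\prod_{i=1}^ka_{j_i}e^{-\lambda|y_{j_i}-\bar y|^2/2}\Big)^{1/k}g_{\bar y}(x),\qquad\bar y=\frac1k\sum_{i=1}^ky_{j_i}.\tag{3}$$

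When $\gamma=k$, the target is thus a mixture of posteriors centred at averages of $k$ reference points. For other values we combine the neighbouring integers. If $\gamma\le1$, let $E_a=P_1(v)$. If $\gamma=k+\phi>1$ with $k=\lfloor\gamma\rfloor$, let

$$E_a=n^{\kappa}\big[(1-\phi)P_k(v)+\phi\,n^{\phi-1}P_{k+1}(v)\big].$$

**Proposition 3.2 (Envelope).** *For every $a$, we have $F_a\le E_a\le n^\kappa F_a$ pointwise.*

*Proof.* By (2), $t\mapsto\log P_t(v)$ is convex with slopes in $[0,\log n]$. This settles the case $\gamma\le1$. For $\gamma>1$, it shows that both $P_k$ and $n^{\phi-1}P_{k+1}$ are at most $P_\gamma$, which gives the upper bound. Convexity and the arithmetic–geometric mean inequality give

$$P_\gamma\le P_k^{1-\phi}P_{k+1}^{\phi}=n^{\kappa}P_k^{1-\phi}\big(n^{\phi-1}P_{k+1}\big)^{\phi}\le E_a.\qquad\square$$

Let $\mathcal Y$ be the set of reference points if $\gamma\le1$. Otherwise, let it be the set of averages of $k$ or $k+1$ reference points, with repetition allowed. This set contains every $y_j$ and has size $K\le2n^{2\Gamma}$. By (3),

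$$E_a=\sum_{z\in\mathcal Y}c_z(a)\,g_z$$

with explicit coefficients $c_z(a)\ge0$.

### 3.3 Method

Rejection sampling from the envelope requires $a^*$ and the constants $Z_z$. Two posteriors may barely overlap, in which case samples from them say little about the ratio of their constants. We will only need to estimate their densities relative to the pooled law $\bar q=\frac1K\sum_zq_z$. For $\zeta\in(0,\infty)^{\mathcal Y}$, define

$$h_z^\zeta(x)=\frac{K\,g_z(x)/\zeta_z}{\sum_{z'}g_{z'}(x)/\zeta_{z'}}.$$

At $\zeta=Z$, this is $\mathrm dq_z/\mathrm d\bar q$.

> **Algorithm 1: Transport Steering**
>
> **Input:** $\nu,\lambda,\varepsilon$, the number of outputs $m$, and a calibration size $N$.
>
> **Calibration:**
> - Draw two independent samples of size $N$ from $\bar q$, with empirical measures $\bar q_N$ and $\bar q'_N$.
> - Find $\hat Z$ such that $\bar q_N(h_z^{\hat Z})=1$ for all $z$. Write $\hat h_z=h_z^{\hat Z}$.
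> - Put $\hat f_w=P_\gamma(w_1\hat h_{y_1},\dots,w_n\hat h_{y_n})$. Let $\hat w$ minimise $\bar q'_N(\hat f_w)-\frac1n\sum_j\log w_j$ over $[n^{-\Gamma},1]^n$. Set $\hat a_j=\hat w_j/\hat Z_{y_j}$.
>
> **For each output, repeat until acceptance:**
> - Choose $z\in\mathcal Y$ with probability proportional to $c_z(\hat a)\hat Z_z$.
> - Draw $X\sim q_z$, and accept it with probability $F_{\hat a}(X)/E_{\hat a}(X)$.

The vector $\hat Z$ exists because any positive matrix can be scaled to have uniform row and column marginals (Sinkhorn, 1967). Both fitting steps are finite-dimensional convex problems in logarithmic variables.

**Theorem 3.3 (Cost of Transport Steering).** *For all $d$, $\nu$, $\lambda>0$, $\varepsilon\ge0$, $m\ge1$ and $\delta\in(0,1)$, Algorithm 1 with a suitable $N$ is an $(m,\delta)$-sampler of cost at most*

$$m\,n^{\kappa(\gamma)}+C_\gamma\,(n/\delta)^{12\Gamma}.$$

*The constant $C_\gamma$ depends only on $\gamma$.*

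For the Wasserstein reward we have $\gamma=0$, so the bound is also independent of the strength $\lambda$.

## 4 Lower Bounds

### 4.1 Optimality of the Exponent

**Theorem 4.1 (Lower Bounds for Transport Rewards).** *Fix $\lambda>0$ and $\gamma\ge0$. Let $n\ge\Gamma$ and $y_j=e_j/\sqrt\lambda$, where the $e_j$ are coordinate vectors.*

1. *For every $m\ge1$ and $\delta\in(0,\frac14)$, there is a dimension $d=n+O_{\gamma,\delta}(\log(2mn))$ in which every $(m,\delta)$-sampler has cost at least*
$$(1-2\sqrt\delta)\,c_\gamma\,m\,n^{\kappa(\gamma)}.$$
*Here $c_\gamma=1$ for $\gamma\le1$, and $c_\gamma=1/(4\gamma^\gamma)$ for $\gamma>1$.*
2. *If $\gamma\ge6$ and $n\ge2^{16}$ is a square, there is a dimension $d=n+O_\gamma(\log n)$ in which every $(1,\frac14)$-sampler has cost $\Omega_\gamma(n^{\gamma/16-1})$.*

To see where the exponent comes from, consider a point at which $l$ of the $v_j$ equal one and the others are negligible. There $F_a\approx l^\gamma$. A symmetric mixture of posteriors behaves at such points like a positive combination of integer powers of $l$. Over the range $1\le l\le n$, the best combination is off by a factor of order $n^\kappa$. The proof builds a base model on which no other call, at any noise level, avoids this loss.

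Theorems 3.3 and 4.1 determine the long-run cost per sample.

**Corollary 4.2.** *Let $T^*(m,\delta)$ be the least cost of an $(m,\delta)$-sampler, in the worst case over dimensions and reference sets of size $n\ge\Gamma$. Put*

$$\mathcal C=\lim_{\delta\to0}\limsup_{m\to\infty}T^*(m,\delta)/m.$$

*Then $\mathcal C=n^{1-\gamma}$ for $\gamma\le1$, and $c_\gamma n^{\kappa(\gamma)}\le\mathcal C\le n^{\kappa(\gamma)}$ for $\gamma>1$.*

In particular, the cost is not monotone in the regularisation:

| $\lambda\varepsilon$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ | $3$ |
|---|---|---|---|---|---|---|---|
| Order of calls per sample | $n$ | $n^{1/2}$ | $1$ | $n^{1/4}$ | $1$ | $n^{1/4}$ | $1$ |

### 4.2 Sinkhorn Divergence and MMD

When $\nu=\delta_0$, the transport target is $q_0$, and one call samples it exactly. The other two distances contain a term in which $\mu$ interacts with itself, and this changes the answer.

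**Theorem 4.3 (Exponential Cost).** *Let $d\ge12$ and $\nu=\delta_0$. Every $(1,\frac14)$-sampler has cost at least $\frac18e^{d/128}-\frac12$ in each of the following cases:*

1. *$\mathsf D=\mathrm{SD}_\varepsilon$, for any $\lambda,\varepsilon>0$;*
2. *$\mathsf D=\mathrm{MMD}^2$, for any bandwidth and any $\lambda\ge50d$.*

*This remains true if each call also returns the posterior mean, with an arbitrary error of size at most $e^{-d}\operatorname{diam}(\operatorname{supp}p)$.*

## 5 Discussion

**Limitations.** Our bounds are worst-case, and they count exact posterior calls rather than arithmetic operations. We have not optimised the calibration exponent or run experiments. Theorem 4.1 does not cover algorithms that evaluate the denoiser to high precision, and these might achieve a smaller exponent. The transport cost must be measured in the space where the noise is added, so Theorem 3.3 does not apply to distances between projected features.

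**Conclusion and Future Directions.** Distances that play the same role in the mean-field dynamics have very different sampling costs. Transport rewards can be steered for every base model, at a per-sample cost governed by $n$ and $\lambda\varepsilon$. Debiasing the same reward makes the worst case exponential. The optimal calibration cost, and conditions on $p$ under which the debiased reward becomes tractable, remain open.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844, 2023.
- L. Chizat and T. Vaškevičius. Computational guarantees for doubly entropic Wasserstein barycenters via damped Sinkhorn iterations. arXiv:2307.13370, 2023.
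- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- P. Holderrieth et al. Diamond maps: efficient reward alignment via stochastic flow maps. 2026.
- S. Howard and N. Nüsken. A mean-field framework for inference-time distributional control of diffusion models. arXiv:2608.08770, 2026.
- R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.
- A. Moitra, A. Risteski and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026a.
- A. Moitra, A. Risteski and D. Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026b.
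- B. Nakiboğlu. The Augustin capacity and center. arXiv:1803.07937, 2018.
- P. Potaptchik et al. Meta flow maps enable scalable reward alignment. 2026.
- M. Shirts and J. Chodera. Statistically optimal analysis of samples from multiple equilibrium states. *J. Chem. Phys.*, 2008.
- R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 1967.
- Y. Vardi. Empirical distributions in selection bias models. *Ann. Statist.*, 1985.

# Appendix

Appendix A places the results in the literature, and Appendix B contains the proofs.

## A Related Work

**Complexity of Steering.** Gupta et al. (2024) and Moitra et al. (2026a) prove hardness for pointwise rewards. The closest algorithm is that of Moitra et al. (2026b), who bound a known convex reward by a log-sum-exp function and sample by rejection from a mixture of linear tilts. We follow that strategy. Their general envelope has size exponential in the rank of the reward. Here the rank can be as large as $\min(n,d)$, and the potential is unknown. Bounding a maximum by a sum, as we do at $\gamma=0$, goes back to Karp et al. (1989). To our knowledge, the fractional-part exponent and the lower bounds of Section 4 are new.

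**Regularised Transport.** With $\mathsf D=\mathrm{OT}_0$, problem (1) is a Jordan–Kinderlehrer–Otto step for the relative entropy. With $\varepsilon>0$, it is a doubly regularised barycentre with one marginal (Chizat, 2023). Chizat and Vaškevičius (2023) treat several marginals and the Lebesgue measure on a convex set of radius $R$. Their free-support bound is exponential in $\lambda R^2$, in our notation. The mixture formula at $\gamma=1$ is the known variational description of the proximal sampler (Chen et al., 2022). For $\gamma>0$, the target is also the Augustin mean of order $1/\gamma$ of the posteriors $q_{y_j}$; see Nakiboğlu (2018) for the theory of these means.

**Calibration.** The equation for $\hat Z$ is the biased-sampling estimator of Vardi (1985), known in chemistry as MBAR (Shirts and Chodera, 2008). Our analysis of it assumes no overlap between the posteriors.

## B Proofs

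### B.1 Proof of Proposition 3.1

By (2), $F_a(x)$ is log-convex in $\log a$, so $G$ is convex in $\log a$. Since $F_a\ge a_jg_{y_j}$ for each $j$,

$$G(a)\ge\frac1n\sum_j\big(a_jZ_{y_j}-\log a_j\big).$$

Hence a minimiser $a^*$ exists. Put $\mu^\circ=F_{a^*}p$. We claim that there are maximisers $r^*(x)$ in (2), at $t=\gamma$ and $v_j=a_j^*g_{y_j}(x)$, such that

$$\mu^\circ(r_j^*)=1/n\quad\text{for all }j.\tag{4}$$

For $\gamma>0$, the maximiser is $r_j^*=(a_j^*g_{y_j}/F_{a^*})^{1/\gamma}$, and (4) says that $\nabla G(a^*)=0$.

For $\gamma=0$, let $A_S$ be the set on which the maximising indices are exactly $S$. The directional derivatives of $G$ in $\log a$ are nonnegative, so

$$\sum_S\mu^\circ(A_S)\max_{j\in S}u_j\ge\frac1n\sum_ju_j\quad\text{for all }u\in\mathbb R^n.$$

The left side is the support function of $\sum_S\mu^\circ(A_S)\Delta_S$, where $\Delta_S$ is the simplex on $S$. This polytope therefore contains the uniform vector. That gives (4), with $r^*$ constant on each $A_S$.

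Summing (4) shows that $\mu^\circ$ is a probability measure.

Any coupling of $\mu$ and $\nu$ has the form $\mu(\mathrm dx)r_j(x)$ with $\mu(r_j)=1/n$. Its relative entropy with respect to $\mu\otimes\nu$ is $\log n-\mu(H(r))$. Thus (2) gives, for all $\mu$ and $a$,

$$\lambda\,\mathrm{OT}_\varepsilon(\mu,\nu)\ge\gamma\log n+\frac1n\sum_j\log a_j-\mu(\log F_a).\tag{5}$$

The coupling defined by $r^*$ gives equality at $(\mu^\circ,a^*)$. Taking $a=a^*$, the objective in (1) exceeds its value at $\mu^\circ$ by at least $\mathrm{KL}(\mu\|\mu^\circ)$. This proves item 1.

Next take $\mu=\mu^*$ in (5), and write $Q=F_a/F_{a^*}$. We obtain $\frac1n\sum_j\log(a_j/a_j^*)\le\mu^*(\log Q)$. Therefore

$$G(a)-G(a^*)\ge\mu^*(Q-1-\log Q)\ge\mu^*\big((\sqrt Q-1)^2\big),$$

which is item 2.

Finally, $a_j^*Z_{y_j}\le p(F_{a^*})=1$. If $\gamma\le1$, then $a_j^*g_{y_j}\ge r_j^*F_{a^*}$, so $a_j^*Z_{y_j}\ge1/n$. If $\gamma>1$, Jensen's inequality gives $a_j^*Z_{y_j}=\mu^*((r_j^*)^\gamma)\ge n^{-\gamma}$. $\square$

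### B.2 Proof of Theorem 3.3

By Proposition 3.2, each proposal is accepted with probability at least $n^{-\kappa}$, whatever the outcome of calibration. The cost is therefore at most $2N+mn^\kappa$. It remains to prove accuracy.

Norms below are taken with respect to $\bar q$. Set

$$\xi=(\delta/24)^2,\qquad\eta=\Big(\frac{\xi}{\Gamma3^\Gamma n}\Big)^{\Gamma},\qquad W=[n^{-\Gamma},1]^n.$$

Write $h_z=h_z^Z$ and $f_w=P_\gamma(w_1h_{y_1},\dots,w_nh_{y_n})$. If $w_j=a_jZ_{y_j}$, then $f_w\bar q=F_ap$, and $G(a)$ equals $\bar q(f_w)-\frac1n\sum_j\log w_j$ plus a constant. By Proposition 3.1, a minimiser $w^*$ lies in $W$, and $\mu^*=f_{w^*}\bar q$.

**Step 1: sampling errors.** We claim that for some $N\le C_\gamma(n/\delta)^{12\Gamma}/2$, with probability at least $1-\delta/2$,

$$\max_z|\bar q(\hat h_z)-1|\le\frac{\eta}{2K},\qquad\sup_{w\in W}|(\bar q_N'-\bar q)(\hat f_w)|\le\xi.\tag{6}$$

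Every set $\{h_z^\zeta>t\}$ is the positivity set of a function in the span of the $g_z$. These sets therefore form a class of VC dimension at most $K$. By the VC inequality, with probability at least $1-\delta/4$, their empirical probabilities all have error $O(\sqrt{(K+\log(1/\delta))/N})$. Integrating over $t\in[0,K]$ gives the first bound once

$$N\ge CK^5\eta^{-2}\log(e/\delta).$$

For the second bound, condition on $\hat Z$. We have $0\le\hat f_w\le B:=Kn^\Gamma$. Changing each $\log w_j$ by at most $\xi/(8B)$ changes $\hat f_w$ by at most $\xi/4$. Hoeffding's inequality and a union bound over a grid of this mesh give the bound, with probability at least $1-\delta/4$, once

$$N\ge C_\gamma B^2\xi^{-2}n\log(en/\delta).$$

Since $K\le2n^{2\Gamma}$, both requirements are within the claimed size. Assume (6) from now on.

**Step 2: the posterior densities.** Order $\mathcal Y$ so that $Z_z/\hat Z_z$ is nonincreasing. For each $x$, the vectors $\hat h(x)$ and $h(x)$ have the same sum, and their ratio is proportional to $Z_z/\hat Z_z$. Every initial partial sum of $\hat h_z(x)-h_z(x)$ is therefore nonnegative.

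The $L^1$ norm of such a partial sum equals its integral, which is at most $\eta/2$ by (6). Subtracting consecutive sums gives

$$\|\hat h_z-h_z\|_1\le\eta\quad\text{for all }z.\tag{7}$$

**Step 3: the objective.** We show that for every $w\in W$,

$$\|\hat f_w-f_w\|_1\le\xi\max(1,\|f_w\|_1).\tag{8}$$

For $\gamma\le1$, $P_\gamma$ is a norm dominated by the $\ell^1$ norm, so the left side is at most $n\eta\le\xi$.

For $\gamma>1$, put $u=f_w^{1/\gamma}$ and $\hat u=\hat f_w^{1/\gamma}$. By (7) and the inequality $|s^{1/\gamma}-t^{1/\gamma}|\le|s-t|^{1/\gamma}$, we have $\|u-\hat u\|_\gamma\le n\eta^{1/\gamma}\le1$. Hölder's inequality gives

$$\|\hat f_w-f_w\|_1\le\gamma\|u-\hat u\|_\gamma\|u+\hat u\|_\gamma^{\gamma-1}\le\gamma n\eta^{1/\gamma}(2\|u\|_\gamma+1)^{\gamma-1}.$$

This implies (8), since $\|u\|_\gamma^\gamma=\|f_w\|_1$.

Let $\Delta=\|\sqrt{f_{\hat w}}-\sqrt{f_{w^*}}\|_2$, so that $\|f_{\hat w}\|_1\le2+2\Delta^2$. Item 2 of Proposition 3.1, the choice of $\hat w$, (6) and (8) give

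$$\Delta^2\le3\xi+\xi(2+2\Delta^2).$$

Hence $\Delta^2\le10\xi\le1$. By Cauchy–Schwarz and (8),

$$\|\hat f_{\hat w}-f_{w^*}\|_1\le3\Delta+4\xi\le11\sqrt\xi.\tag{9}$$

**Step 4: the output.** Let $\omega_z$ be the selection probabilities, and let $A=F_{\hat a}/E_{\hat a}$. An output has density proportional to $A\sum_z\omega_zh_z$, whose integral is at least $n^{-\kappa}$. By (7), replacing $h_z$ by $\hat h_z$ changes this function by at most $\eta$ in $L^1$.

We have $\hat h_z=\psi g_z/\hat Z_z$, with $\psi$ independent of $z$. Consequently

$$A\sum_z\omega_z\hat h_z\ \propto\ A\psi E_{\hat a}=\psi F_{\hat a}=\hat f_{\hat w}.$$

The normalisations of two nonnegative functions $f,f'$ are within $\|f-f'\|_1/\|f\|_1$ in total variation. With (9), the output law is therefore within $n^\kappa\eta+11\sqrt\xi\le\delta/2$ of $\mu^*$.

Given the calibration, the outputs are independent. Couple each one maximally with its own draw from $\mu^*$. Adding the failure probability of (6) completes the proof. $\square$

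### B.3 Proof of Theorem 4.1

Rescaling space reduces the problem to $\lambda=1$ and $\varepsilon=\gamma$. Write $x=(s,\ell)\in\mathbb R^n\times\mathbb R^D$, so that $y_j=(e_j,0)$. We call $\ell$ the *label*. Put

$$F(s)=P_\gamma(e^{s_1},\dots,e^{s_n}),\qquad\mathcal L\sigma(\theta)=\int e^{\langle\theta,s\rangle}\sigma(\mathrm ds).$$

The next lemma turns a comparison of Laplace transforms into a bound for all adaptive algorithms.

**Lemma B.1.** *Let $R\ge1$, $\alpha,\eta\in(0,1)$, $\rho>0$ and $m,M\in\mathbb N$. Let $b$ be a nonzero measure on $\{-R,0\}^n$, and let $\sigma$ be a random measure on the same set, deterministic if $M>1$. Assume:*

- *(a) $b(F)\le1-\alpha$, and almost surely $\sigma(F)=\alpha$, $\sigma(1)\le1$ and $\sigma\le2^n\mathbb E\sigma$;*
- *(b) $b$ and $\mathbb E\sigma$ are invariant under coordinate permutations, and each realisation of $\sigma$ is invariant under a transitive group of them;*
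- *(c) $\mathbb E\min\{M,\mathcal L\sigma(\theta)/\mathcal Lb(\theta)\}\le\rho$ for all $\theta\in[0,\infty)^n$.*

*If $(2/3)^D\le\rho/(2M)$ and $mM3^{-D}\le\eta$, then the cost $T$ of any $(m,\delta)$-sampler on $\mathbb R^{n+D}$ satisfies*

$$e^{2\eta}\rho\,T\ge m\Big(\frac{\alpha}{1+2\eta}-\delta\Big)-\frac1M\binom m2-\eta.$$

*Proof.* **Step 1: all linear tilts.** For $R'>Rn$, let

$$b'=b+\eta\,\mathbb E\sigma+\eta\,n^{-\gamma-1}\sum_j\delta_{-R'e_j}.$$

Then $b'(F)\le1-\alpha+2\eta$ and $\sigma\le(2^n/\eta)b'$.

Given $\theta\in\mathbb R^n$, let $\theta^+$ be its positive part and let $t=\max_j(-\theta_j)_+$. On $\{-R,0\}^n$ we have $0\le\langle\theta-\theta^+,s\rangle\le Rnt$. If $Rnt\le\eta$, then

$$\mathcal L\sigma(\theta)/\mathcal Lb'(\theta)\le e^\eta\,\mathcal L\sigma(\theta^+)/\mathcal Lb(\theta^+).$$

Otherwise, the added atoms bound this ratio by $\eta^{-1}n^{\gamma+1}e^{-(R'-Rn)t}$. This is at most $\rho$ for $R'$ large, uniformly over $t>\eta/(Rn)$. Fix such an $R'$. Then (c) holds for $b'$ and all $\theta\in\mathbb R^n$, with $e^\eta\rho$ in place of $\rho$.

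**Step 2: the base model.** Let $U$ be uniform on $\{-L,0,L\}^D$, with $L$ chosen below. Draw $\ell_1,\dots,\ell_M$ from $U$, independently of each other and of $\sigma$. Set

$$\tilde p=b'\otimes U+\frac1M\sum_{i=1}^M\sigma\otimes\delta_{\ell_i},\qquad p\propto e^{|x|^2/2}\tilde p.$$

We call the last $M$ terms *hidden*.

We have $g_{y_j}p\propto e^{s_j}\tilde p$, with the same constant for all $j$. By (b), the function $G$ is invariant under a transitive group. Averaging $\log a^*$ over that group gives a minimiser with equal coordinates. Hence $\mu^*\propto F(s)\tilde p$. Each hidden term contributes weight $\alpha'/M$ to $\mu^*$, where $\alpha/(1+2\eta)\le\alpha'\le1$.

**Step 3: a fixed call.** A call tilts $\tilde p$ by $u(s)v(\ell)$, where

$$u(s)=e^{\langle\theta,s\rangle-\tau|s|^2/2},\qquad v(\ell)=e^{\langle\theta',\ell\rangle-\tau|\ell|^2/2},\qquad\tau=\beta-1.$$

The posterior weight of hidden term $i$ is at most $\min\{1,QV/M\}$, where

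$$Q=\frac{\sigma(u)}{b'(u)}\le\frac{2^n}{\eta},\qquad V=\frac{v(\ell_i)}{U(v)}.$$

The variables $Q$ and $V$ are independent, and $\mathbb EV=1$. We claim that

$$\mathbb E\min\{1,QV/M\}\le e^{2\eta}\rho/M.\tag{10}$$

Suppose first that $|\tau|R'^2\le2\eta$. Both $\sigma$ and $b'$ are supported in the ball of radius $R'$, so $Q\le e^\eta\mathcal L\sigma(\theta)/\mathcal Lb'(\theta)$. Jensen's inequality in $V$ and Step 1 give (10).

Suppose instead that $|\tau|R'^2>2\eta$. Each coordinate factor of $v$ satisfies $v_j(L)v_j(-L)=e^{-\tau L^2}v_j(0)^2$. Its smallest value is therefore at most $e^{-|\tau|L^2/2}$ times its largest. With probability at least $1-(2/3)^D$, the label $\ell_i$ selects a smallest value in some coordinate. In that event $V\le3^De^{-\eta L^2/R'^2}$. The expectation in (10) is thus at most

$$(2/3)^D+\eta^{-1}2^n3^De^{-\eta L^2/R'^2}.$$

We choose $L$ so that this is at most $\rho/M$.

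**Step 4: adaptive calls.** Let $p^{-i}$ be the model with hidden term $i$ removed. It is independent of $(\sigma,\ell_i)$, and a run on it makes at most $T$ calls in expectation.

Couple the runs on $p$ and $p^{-i}$ so that they agree until a call selects term $i$. Summing (10) along the run on $p^{-i}$, they separate with probability at most $e^{2\eta}\rho T/M$. The run on $p^{-i}$ outputs the label $\ell_i$ with probability at most $m3^{-D}$.

Let $I$ count the indices $i$ for which the run on $p$ outputs the label $\ell_i$. Summing over $i$ gives

$$\mathbb EI\le e^{2\eta}\rho T+\eta.$$

On the other hand, $m\alpha'$ of the ideal draws from $\mu^*$ come from hidden terms on average. The expected number of pairs from the same hidden term is at most $\binom m2/M$. The expected number of ideal draws that differ from the outputs is at most $m\delta$. Hence $\mathbb EI\ge m\alpha'-\binom m2/M-m\delta$. $\square$

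**Level measures.** For $S\subseteq[n]$, let $s_S$ equal $0$ on $S$ and $-R$ elsewhere. The value $F(s_S)$ depends only on $l=|S|$, and we call it $F_l$. We have $F_0=n^\gamma e^{-R}$ and $F_n=n^\gamma$. Take $R$ so large that $\eta e^R\ge n$ and $l^\gamma\le F_l\le2l^\gamma$ for all $l\ge1$.

Let $\pi_l$ be the uniform law on $\{s_S:|S|=l\}$ divided by $F_l$. Then $\pi_l(F)=1$.

For $\theta\in[0,\infty)^n$, let the random set $A$ contain each $j$ independently with probability $1-e^{-R\theta_j}$. Then $e^{\langle\theta,s_S\rangle}=\mathbb P(A\subseteq S)$. Writing $(l)_u$ for the falling factorial, we obtain

$$\mathcal L\pi_l(\theta)=\mathbb E\,t_l(|A|),\qquad t_l(u)=\frac{(l)_u}{(n)_u\,F_l}.$$

It therefore suffices to compare the numbers $t_l(u)$ at each integer $0\le u\le n$.

**Item 1, $\gamma\le1$.** Take $\sigma=\alpha\pi_1$ and $b=(1-\alpha-\eta)\pi_n+\eta\pi_0$. For $u\ge1$ we have $t_1(u)\le1/n=n^{-\kappa}t_n(u)$. Also $t_1(0)\le1\le n^{-\kappa}\eta\,t_0(0)$. Thus (c) holds with

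$$\rho=\frac{\alpha\,n^{-\kappa}}{1-\alpha-\eta}.$$

**Item 1, $\gamma=k+\phi>1$.** Let $l=\max\{k,\lceil n^{1-\phi}\rceil\}$, so that $n^{1-\phi}\le l\le\min\{n,2kn^{1-\phi}\}$. Take $\sigma=\alpha\pi_l$ and $b=\frac{1-\alpha}2(\pi_k+\pi_n)$. For $u\le k$,

$$\frac{t_l(u)}{t_k(u)}\le2(k/l)^\gamma l^k=2k^\gamma l^{-\phi}\le2\gamma^\gamma n^{-\kappa}.$$

For $u\ge k+1$,

$$\frac{t_l(u)}{t_n(u)}\le(n/l)^\gamma(l/n)^{k+1}=(l/n)^{1-\phi}\le2\gamma^\gamma n^{-\kappa}.$$

Thus (c) holds with $\rho=4\gamma^\gamma\alpha n^{-\kappa}/(1-\alpha)$.

In both cases (a) and (b) are immediate. Apply Lemma B.1 with $\alpha=\sqrt\delta$ and $M=\lceil m^2/\eta\rceil$. It gives

$$T\ge c_\gamma mn^\kappa\cdot\frac{1-\alpha-\eta}{e^{2\eta}\alpha}\Big(\frac\alpha{1+2\eta}-\delta-2\eta\Big).$$

As $\eta\to0$, the factor multiplying $c_\gamma mn^\kappa$ tends to $(1-\sqrt\delta)^2>1-2\sqrt\delta$. Fix a suitable $\eta$ depending only on $\delta$. The conditions on $D$ then hold with $D=O_{\gamma,\delta}(\log(2mn))$.

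**Item 2.** Now write $n=l^2$ and $k=\lfloor\gamma/6\rfloor$. Partition $[n]$ uniformly at random into $l$ blocks of size $l$. Take

$$\sigma=\frac1{2lF_l}\sum_{\text{blocks }S}\delta_{s_S},\qquad b=\tfrac14(\pi_k+\pi_n).$$

Then $\mathbb E\sigma=\frac12\pi_l$, and (a) and (b) hold with $\alpha=\frac12$.

To check (c) with $M=1$, relabel so that $\theta_1\ge\dots\ge\theta_n\ge\theta_{n+1}:=0$. Put $t=R\sum_{j>k}\theta_j$. The atom $s_{[k]}$ gives $\mathcal L\pi_k\ge e^{-t}/(2k^\gamma n^k)$, while $\mathcal L\pi_n=n^{-\gamma}$. Hence, for some $c=c(\gamma)>0$,

$$\mathcal Lb\ge\tfrac14(\mathcal L\pi_k)^{3/4}(\mathcal L\pi_n)^{1/4}\ge c\,n^{-3\gamma/8}e^{-3t/4}.$$

A given block contains $r$ specified indices with probability at most $l^{-r}$. Since $l\ge256$, the probability that some block $S$ and some $i$ satisfy $|S\cap[i]|>(3k+i)/4$ is at most

$$l\sum_{i\ge1}2^il^{-(3k+i)/4}\le l^{1-3k/4}\le n^{1-\gamma/16}.$$

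Outside this event, every block satisfies $|[i]\setminus S|\ge\frac34(i-k)_+$ for all $i$. Summation by parts gives

$$R\sum_{j\notin S}\theta_j=R\sum_i(\theta_i-\theta_{i+1})\,|[i]\setminus S|\ge\tfrac34t.$$

Then $\mathcal L\sigma\le n^{-\gamma/2}e^{-3t/4}\le c^{-1}n^{-\gamma/8}\mathcal Lb$. So (c) holds with $\rho=(1+c^{-1})n^{1-\gamma/16}$. Lemma B.1 with $m=M=1$, $\delta=\frac14$ and $\eta=\frac1{20}$ completes the proof. $\square$

### B.4 Proof of Theorem 4.3

We use two published facts.

- For a uniform unit vector $u\in\mathbb R^d$ and a fixed unit vector $v$, we have $\mathbb P(\langle u,v\rangle\ge\frac18)\le e^{-d/128}$ (Ball, 1997, Lemma 2.2).
- For $\varepsilon>0$, the map $\mu\mapsto\mathrm{OT}_\varepsilon(\mu,\mu)$ is concave and weakly continuous on the probability measures of a compact subset of $\mathbb R^d$ (Feydy et al., 2019).

**The base model.** Let $U$ be uniform on the sphere of radius $r$ about the origin. For a unit vector $u$, let $C_u$ be the cap $\{x:|x|=r,\ |x-ru|\le r/8\}$. A volumetric bound covers the sphere by at most $17^d$ such caps, so $U(C_u)\ge e^{-3d}$. Put $\mu_0=U(\cdot\mid C_u)$ and

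$$p_u\propto\tilde p_u=\tfrac12(\delta_{re_1}+\delta_{-re_1})+e^{-5L}U+e^{-4L}\mu_0.$$

We will choose $L\ge d$ and $r$, independently of $u$, so that

$$\mu^*(C_u)\ge\tfrac12.\tag{11}$$

**The cap is hard to find.** Draw $u$ uniformly. On the sphere, every call is a tilt by $e^{\langle\theta,x\rangle}$ for some $\theta$. Put $s=r|\theta|$. With probability at least $1-e^{-d/128}$, we have $\langle\theta,x\rangle\le s/4$ throughout $C_u$.

In that event, the last term of $\tilde p_u$ has tilted mass at most $e^{-4L+s/4}$. The two atoms have tilted mass at least $1$. The term $e^{-5L}U$ has tilted mass at least $e^{-5L-3d+7s/8}$, by considering the cap in direction $\theta$.

Compare with the atoms if $s\le12L$, and with $e^{-5L}U$ otherwise. In both cases the last term has posterior weight at most $e^{-L}$. Deleting it moves the posterior mean by at most $2re^{-d}$, which is within the permitted error.

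Couple the run on $p_u$ with the run on the model without the last term. The latter run is independent of $u$. The two separate with probability at most $2Te^{-d/128}$, and the latter outputs a point of $C_u$ with probability at most $e^{-d/128}$. Given (11), accuracy therefore requires

$$\tfrac14\le(2T+1)e^{-d/128},$$

which is the claimed bound.

**The target favours the cap.** It remains to prove (11). Let $a$ be the $\mu^*$-mass of the two atoms, and let $t$ be the mass outside the atoms and the cap. We need $a+t\le\frac12$.

The atoms, the rest of the cap and the remaining set have $\tilde p_u$-masses at most $1$, $2e^{-4L}$ and $e^{-5L}$. Also $\mathrm{KL}(\mu_0\|\tilde p_u)\le4L$. The log-sum inequality gives

$$\mathrm{KL}(\mu^*\|p_u)-\mathrm{KL}(\mu_0\|p_u)\ge L(t-4a)-\log6.\tag{12}$$

Define $\Lambda$ by $e^{-\Lambda}=\int\mathsf k(x,x')\,U(\mathrm dx')$, which does not depend on the point $x$ of the sphere. Then $\Lambda\to\infty$ as $r\to\infty$, and

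$$\iint\mathsf k\,\mathrm d\mu_0\,\mathrm d\mu_0\le e^{3d-\Lambda}.\tag{13}$$

*MMD.* On the sphere, $\mathrm{MMD}^2(\mu,\delta_0)$ equals $\iint\mathsf k\,\mathrm d\mu\,\mathrm d\mu$ plus a constant. For $\mu^*$, this integral is at least $a^2/2$. Take $L=d$, and take $r$ so large that $\lambda e^{3d-\Lambda}\le1$. Optimality of $\mu^*$, (12) and (13) give

$$L(a+t)\le3+5La-\tfrac12\lambda a^2\le3+\frac{25L^2}{2\lambda}\le\frac L2.$$

*Sinkhorn divergence.* Set $h^2=\varepsilon$ and $\gamma=\lambda\varepsilon$. On the sphere, $\lambda\,\mathrm{SD}_\varepsilon(\mu,\delta_0)$ equals $-\frac\gamma2\mathcal E(\mu)$ plus a constant, where

$$\mathcal E(\mu)=\varepsilon^{-1}\mathrm{OT}_\varepsilon(\mu,\mu)=\min_{\pi\in\Pi(\mu,\mu)}\mathrm{KL}(\pi\|\mathsf k\cdot\mu\otimes\mu).$$

Dropping the marginal constraints gives $\mathcal E(\mu)\ge-\log\iint\mathsf k\,\mathrm d\mu\,\mathrm d\mu$. In particular, $\mathcal E(\mu_0)\ge\Lambda-3d$ by (13).

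The measure $e^\Lambda\mathsf k\cdot U\otimes U$ has both marginals equal to $U$, so $\mathcal E(U)=\Lambda$. Concavity, continuity and averaging over rotations give $\mathcal E(\mu)\le\Lambda$ for every $\mu$ on the sphere. Coupling each atom of $\mu^*$ with itself, and the remaining part optimally with itself, yields

$$\mathcal E(\mu^*)\le\log3+(1-a)\Lambda.$$

Take $L=4(1+\gamma)d$, and take $r$ so large that $\gamma\Lambda\ge10L$. Optimality of $\mu^*$ and (12) give

$$L(t-4a)-2\le\tfrac\gamma2(\log3+3d-a\Lambda)\le2\gamma d-5La.$$

Hence $L(a+t)\le2+2\gamma d\le L/2$. This proves (11) in both cases. $\square$
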